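\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{cond}{Condition G}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\M}{\mathcal{M}}

\title{Lower bounds and phase transitions for a variational empirical Bayes algorithm in high-dimensional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Martin proved optimal concentration rates for the mean-field approximation of an empirical Bayes posterior. Their algorithm, however, maximizes a simplified objective. We ask how far their theory extends to that algorithm when the prior exponent $a$ is less than one, as in their implementation. If the lasso selects a well-conditioned set of at most half of the $p$ variables, then the computed distribution has dimension and squared prediction radius at least of order $p^{1-a}$. We obtain sharp results for Gaussian designs with a fixed signal, $p\gg n$ polynomial in $n$, and a standard lasso penalty, under a condition on the working variance that the true variance satisfies at their tuning. A local maximizer selecting the true model exists above an explicit critical value of $p^{1-a}/n$, and none exists below it. Adding irrelevant predictors therefore \emph{restores} correct selection. It does so by overfitting: every such maximizer has in-sample prediction loss of order $n$, with a constant that we identify. Far above the threshold, the fixed points that retain the signal consist of the lasso plus a minimum-norm interpolant of its residuals. The global maximizer loses the signal at a second threshold, where $p^{1-a}$ is of order $n^2/\log p$.
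\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
\label{eq:model}
y=X\beta^\star+\sigma\epsilon,\qquad \epsilon\sim\nm_n(0,I),
\end{equation}
where $X$ is an $n\times p$ matrix whose columns $x_j$ have norm $n^{1/2}$. The dimension $p$ is much larger than $n$, and the configuration $S^\star=\{j:\beta_j^\star\neq0\}$ has small size $s$. Suitable model selection priors give posteriors that recover $\beta^\star$ at optimal rates \citep{csv,mmw}. These posteriors are expensive to explore, so they are often replaced by mean-field approximations \citep{cs,hwl,oym}. \citet{rs} showed that, for Laplace slabs, the best such approximation inherits the posterior's rates. \citet{ym} did the same for an empirically centered Gaussian prior. For orthogonal designs they also established selection consistency and validity of credible intervals. Their algorithm, VB-empirical, does very well in their simulations.

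The theorems of Yang and Martin concern the exact maximizer of the evidence lower bound, but VB-empirical maximizes something else. To obtain explicit updates, it centers every model's prior at the lasso, replaces the prior precision by a scalar matrix, and discards the term $\log\binom{p}{|S|}$. The last step removes most of the prior's multiplicity correction \citep{sb}. An obvious way to improve their results would be to extend them to the distribution that is actually computed. Here we study how far that is possible.

One obstruction is elementary. The algorithm gives each variable outside the lasso's selection an inclusion probability at least of order $p^{-a}$, where $a$ is the exponent in the prior, provided that this selection is well conditioned. For $a<1$ this spoils the concentration rates (Theorem~\ref{thm:general}). One would then expect the point estimate and the selected model to deteriorate steadily as $p$ grows. They do not. The many variables with tiny inclusion probabilities jointly act as a ridge regression and shrink the residual. Once $p^{1-a}$ is comparable to $n$, this shrinkage supplies the multiplicity correction that was discarded. We make this precise for Gaussian designs with a fixed signal, a case in which the exact variational approximation is asymptotically perfect. A scalar equation gives the limiting prediction loss and a sharp threshold for correct selection (Theorems~\ref{thm:pred} and~\ref{thm:select}). The estimation error rises and then falls as $p$ grows (Theorems~\ref{thm:below} and~\ref{thm:above}). For still larger $p$, the global maximizer selects nothing (Theorem~\ref{thm:global}).

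Positive results for other variational algorithms in this model appear in \citet{hwl}, \citet{oym} and \citet{hzz}, and \citet{pati} studies the stability of coordinate ascent. The closest lower bounds that we know are of two kinds. \citet{zwj} construct a design on which separable penalties have poor local minima. \citet{qiu} and \citet{cflm} study the inaccuracy of mean-field approximations when $p$ is proportional to $n$. Neither kind covers the present objective or exhibits a return of selection consistency. Several of our ingredients are known. The reduction to penalized regression follows \citet{kwcs}, and the leave-out argument is in the spirit of \citet{ebbly}. Sparse-plus-ridge estimators were studied by \citet{chl}. That interpolation with many features can be harmless is the subject of \citet{bllt} and \citet{hmrt}. In particular, \citet{mvss} proposed adding an interpolant of the residuals to a sparse estimator. In our setting that construction emerges from the variational updates.

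Section~\ref{S:general} describes the algorithm and gives bounds for general designs. Section~\ref{S:gauss} treats Gaussian designs, and Section~\ref{S:discuss} concludes. The proofs are in four appendices.

\section{High-dimensional regression}
\label{S:general}

\subsection{Empirical prior and variational approximation}

Fix $a\in(0,1)$, $c>0$ and $0<\gamma\le\alpha<1$. The prior of \citet{mmw} gives a configuration $S$ with $|S|\le n$ a mass proportional to $\binom{p}{|S|}^{-1}(cp^a)^{-|S|}$. Given $S$, the vector $\beta_S$ is Gaussian, centered at the least squares estimator, with covariance $\gamma^{-1}\sigma^2(X_S^\top X_S)^{-1}$. Combining this prior with the $\alpha$th power of the likelihood gives the posterior $\pi^n$. The exact variational approximation $q^n$ minimizes the Kullback--Leibler divergence $\mathrm{KL}(q,\pi^n)$ over the distributions
\begin{equation}
\label{eq:family}
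q=\bigotimes_{j=1}^p\{\phi_j\nm(\mu_j,\tau_j^2)+(1-\phi_j)\delta_0\}.
\end{equation}
As in \citet{ym}, the point estimate and the selected model attached to $q$ are
\[ \hat\beta_j=\phi_j\mu_j,\qquad \hat S=\{j:\phi_j>\tfrac12\}. \]

\subsection{Algorithm}

Let $\tilde\beta$ be the lasso estimate and $\tilde S$ its configuration. Let $g\in(0,n]$ be the geometric mean of the eigenvalues of $X_{\tilde S}^\top X_{\tilde S}$, with $g=n$ if $\tilde S$ is empty. Define
\[ \rho=\frac{\gamma g}{\alpha n},\qquad \lambda=a\log p+\log c+\frac12\log\frac{n(\alpha+\gamma)}{\gamma g},\qquad \phi_0=\frac1{1+e^{\lambda}},\qquad d=\frac{\phi_0}{1+\rho}. \]
For a working variance $\varsigma^2$, the algorithm sets $\tau_j^2=\varsigma^2/\{n(\alpha+\gamma)\}$. Up to a constant, the objective at the end of Appendix~A of \citet{ym} is then
\begin{equation}
\label{eq:objective}
L(\mu,\phi)=-\frac{\alpha}{2\varsigma^2}\Bigl[\|y-X\hat\beta\|^2+n\sum_j\phi_j\{(1-\phi_j)\mu_j^2+\rho(\mu_j-\tilde\beta_j)^2\}\Bigr]-\sum_j\kl(\phi_j,\phi_0),
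\end{equation}
where $\kl$ is the Kullback--Leibler divergence between Bernoulli distributions. Starting from $\hat\beta=\tilde\beta$, the algorithm cycles through the coordinates in a fixed order and maximizes over each pair $(\mu_j,\phi_j)$:
\begin{equation}
\label{eq:update}
\mu_j\gets\frac{n^{-1}x_j^\top(y-X\hat\beta)+\hat\beta_j+\rho\tilde\beta_j}{1+\rho},\qquad
\logit\phi_j\gets-\lambda+\frac{\alpha n}{2\varsigma^2}\{(1+\rho)\mu_j^2-\rho\tilde\beta_j^2\}.
\end{equation}
Every local maximizer of $L$ is a fixed point of \eqref{eq:update}.\footnote{The update for $\logit\phi_j$ printed in \citet{ym} exceeds that in \eqref{eq:update} by $\gamma g\mu_j\tilde\beta_j/\varsigma^2$, a term that differentiating their objective does not produce. It vanishes for $j\notin\tilde S$, and Theorem~\ref{thm:general} holds for both versions. Elsewhere we use \eqref{eq:update}.}
The full procedure repeats this over a grid of working variances and takes a weighted average of the parameters. The simulations of Yang and Martin use
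\begin{equation}
\label{eq:default}
a=0.05,\qquad c=1,\qquad \alpha=0.99,\qquad \gamma=0.005.
\end{equation}

\subsection{Lower bounds for a general design}

The first result is deterministic, and it allows any pilot estimate $\tilde\beta$ with $g>0$. Write $S_\beta$ for the configuration of $\beta$, and put $\bar k=(p-|\tilde S|)\phi_0$.

\begin{thm}
\label{thm:general}
\begin{enumerate}
\item Let $q$ be obtained after one or more sweeps of \eqref{eq:update}, or by averaging the parameters of such distributions over working variances no smaller than $\varsigma^2$. Then $q(|S_\beta|\le\bar k/2)\le e^{-\bar k/8}$ and, for every $\beta^\star$ and $\delta\in(0,1)$,
\[ q\Bigl(\|X(\beta-\beta^\star)\|^2\le\frac{\delta\varsigma^2\bar k}{2(\alpha+\gamma)}\Bigr)\le(e\delta)^{1/2}+e^{-\bar k/8}. \]
The same bound holds with $n\|\beta-\beta^\star\|^2$ in place of $\|X(\beta-\beta^\star)\|^2$.
\item Every fixed point satisfies
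\[ \|y-X\hat\beta\|\le\frac{\|y\|+n^{1/2}\|\tilde\beta\|_1}{1+d\,\lambda_{\min}(n^{-1}X_{\tilde S^c}X_{\tilde S^c}^\top)}. \]
If $\lambda>0$ and the right-hand side is at most $\rho\varsigma[2\lambda/\{\alpha(1+\rho)\}]^{1/2}$, then $\hat S\subseteq\tilde S$.
\end{enumerate}
\end{thm}

If $|\tilde S|\le p/2$ and $g\gtrsim n$, then $\bar k\asymp p^{1-a}$. For working variances bounded away from zero, the dimension and prediction bounds of Yang and Martin therefore fail for the computed distribution whenever $s\log p=o(p^{1-a})$. The second part gives a first sign of a different effect. With enough well-spread columns, the residual is so small that the algorithm cannot select any variable that the lasso omitted, whether relevant or not.

\section{Special case: Gaussian design}
\label{S:gauss}

\subsection{Model and a scalar equation}

We now work in a setting that is favorable to any method.

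\begin{cond}
The columns of $X$ are independent $\nm_n(0,I)$ vectors rescaled to norm $n^{1/2}$. They are independent of $\epsilon$, and $\sigma=1$. As $n\to\infty$, we have $p/n\to\infty$ and $\log p=O(\log n)$. The size $s\ge1$, the non-zero entries of $\beta^\star$, and $(a,c,\alpha,\gamma,\varsigma)$ are fixed. The lasso minimizes $\frac12\|y-X\beta\|^2+A(2n\log p)^{1/2}\|\beta\|_1$ for a fixed $A>1$.
\end{cond}

Centering the data, as Yang and Martin do, only lowers the dimension of the sample space by one, so we ignore it. Below, all assertions hold with probability tending to one, and $o(1)$ terms are uniform over the fixed points concerned. The benchmark is the exact approximation.

\begin{prop}
\label{prop:exact}
Under Condition~G, $\pi^n(S^\star)\to1$ and $\mathrm{KL}(q^n,\pi^n)\to0$.
\end{prop}

So $q^n$ is asymptotically the Gaussian posterior on the true model, and any failure below is due to the simplified objective. The behavior of that objective depends on
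\[ \Lambda_n=\frac{\alpha\gamma^{1/2}}{c(\alpha+\gamma)^{3/2}}\cdot\frac{p^{1-a}}{n}\qquad\text{and}\qquad \kappa=\frac{\varsigma^2(\alpha+\gamma)}{\alpha^2}. \]
Throughout this subsection and the next, we assume that
\begin{equation}
\label{eq:regime}
1<\kappa<1/a\qquad\text{and}\qquad \Lambda_n\to\Lambda\in[0,\infty].
\end{equation}
For the tuning \eqref{eq:default} and the true variance, $\kappa\approx1.015$. Let $\nu\in(0,1]$ be the unique solution of
\begin{equation}
\label{eq:nu}
\nu\{1+\Lambda(1-\nu^2/\kappa)^{-3/2}\}=1,
\end{equation}
and put $\nu=0$ if $\Lambda=\infty$.

The meaning of \eqref{eq:nu} is as follows. An irrelevant variable whose standardized correlation with the residual is $z$ receives a coefficient of about $n^{-1/2}d\,z\,e^{z^2/2\kappa}$. If the residual is $\nu\epsilon$, then these variables together fit $\Lambda\nu(1-\nu^2/\kappa)^{-3/2}\epsilon$. Fit and residual must add up to the noise, and this is \eqref{eq:nu}.

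\subsection{Asymptotic theory}

The objective is not concave, so we consider its local maximizers. Fix any sequence with $k_n=n^{1-o(1)}$ and $k_n=o(n/\log p)$. Let $\M_n$ be the set of local maximizers of $L$ with $\hat S\supseteq S^\star$ and $|\hat S|\le k_n$. Any other local maximizer either misses a true variable or selects an enormous model.

\begin{thm}
\label{thm:pred}
Under Condition~G and \eqref{eq:regime}, the set $\M_n$ is non-empty, and its members satisfy
\[ \|\hat\beta-\beta^\star\|\to0\qquad\text{and}\qquad n^{-1}\|X(\hat\beta-\beta^\star)\|^2\to(1-\nu)^2. \]
\end{thm}

The next result is the main one. An irrelevant variable is forced into $\hat S$ when $z^2$ exceeds about $2a\kappa\log p$, while the largest $z^2$ is about $2\nu^2\log p$. Substituting $\nu^2=a\kappa$ in \eqref{eq:nu} gives the critical value
\[ \Lambda^\star=(1-a)^{3/2}\{(a\kappa)^{-1/2}-1\}. \]

\begin{thm}
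\label{thm:select}
Assume Condition~G and \eqref{eq:regime}.
\begin{enumerate}
\item If $\Lambda<\Lambda^\star$, then every local maximizer with $\hat S\supseteq S^\star$ has
\[ |\hat S\setminus S^\star|\ge p^{1-a\kappa/\nu^2-o(1)}. \]
The exponent is positive, so no local maximizer selects $S^\star$.
\item If $\Lambda>\Lambda^\star$, then there is a local maximizer with $\hat S=S^\star$. For $j\in S^\star$ it has $\phi_j\to1$ and
\[ \hat\beta_j-\beta_j^\star=-\{1+o(1)\}\sgn(\beta_j^\star)\,\frac{\gamma A}{\gamma+\alpha\nu}\Bigl(\frac{2\log p}{n}\Bigr)^{1/2}. \]
\end{enumerate}
\end{thm}

Since $\tau_j=O(n^{-1/2})$, the equal-tailed credible intervals of this maximizer for the non-zero coefficients have coverage tending to zero, at any fixed level. Combining the two theorems gives a lower bound that does not involve the growth rate of $p$.

\begin{cor}
\label{cor:tradeoff}
Under Condition~G with $1<\kappa<1/a$, every local maximizer with $\hat S=S^\star$ satisfies
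\[ n^{-1}\|X(\hat\beta-\beta^\star)\|^2\ge\{1-(a\kappa)^{1/2}\}^2-o(1). \]
The constant cannot be increased.
\end{cor}

For \eqref{eq:default} and $\varsigma=1$, we get $\Lambda^\star\approx3.2$, and the constant is about $0.60$. The minimax rate for this loss is $n^{-1}\log p$. Finally, when $p^{1-a}=o(n)$ we can give the exact order of both errors on the logarithmic scale.

\begin{thm}
\label{thm:below}
Under Condition~G and \eqref{eq:regime} with $\Lambda=0$, the members of $\M_n$ satisfy
\[ |\hat S\setminus S^\star|=p^{1-a\kappa+o(1)}\qquad\text{and}\qquad n\|\hat\beta-\beta^\star\|^2=p^{1-a\min(\kappa,2)+o(1)}. \]
The second expression is a lower bound for every local maximizer.
\end{thm}

\subsection{More asymptotic theory}

Far above the threshold we can describe every fixed point, for any working variance. Write $N$ for the complement of $S^\star$.

\begin{thm}
\label{thm:above}
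Assume Condition~G and $\Lambda_n/(\log p)^{1/2}\to\infty$.
\begin{enumerate}
\item Every fixed point has $\hat S\subseteq S^\star$ and $n^{-1}\|X(\hat\beta-\beta^\star)\|^2\to1$. Up to a relative error $o(1)$ in norm, $\hat\beta_N$ is the minimum-norm solution of $X_N\beta_N=y-X_{S^\star}\hat\beta_{S^\star}$.
\item Every fixed point with $\hat\beta_j/\tilde\beta_j\ge3/4$ for all $j\in S^\star$ has $\hat S=S^\star$ and satisfies
\[ n^{1/2}\|\hat\beta_{S^\star}-\tilde\beta_{S^\star}\|\to0,\qquad \|\hat\beta-\beta^\star\|^2=\{1+o(1)\}\Bigl(\frac{2A^2s\log p}{n}+\frac np\Bigr). \]
\item If $\beta_j^{\star2}>16\alpha/\gamma$ for all $j\in S^\star$, then every limit point of the sweeps \eqref{eq:update}, started at the lasso, is a fixed point as in Part~2.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:below} and~\ref{thm:above} describe a double descent. Let $p=n^\psi$. For $1<\psi<1/(1-a)$, the squared estimation error has exponent $\psi\{1-a\min(\kappa,2)\}-1$, which increases with $\psi$. Beyond that range the exponent is $\max(1-\psi,-1)$, and the minimax rate is reached exactly when $p\log p\gtrsim n^2$.

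The last result shows that this recovery eventually depends on \emph{not} maximizing the objective globally.

\begin{thm}
\label{thm:global}
Under the conditions of Theorem~\ref{thm:above}, suppose that
\[ \frac{2a\varsigma^2\Lambda_n\log p}{\alpha n}\to\omega\in[0,\infty], \]
where $\omega\neq\beta_j^{\star2}$ for all $j\in S^\star$. Then every global maximizer of $L$ has $\hat S=\{j:\beta_j^{\star2}>\omega\}$.
\end{thm}

Thus, for $1<\kappa<1/a$ and $p=n^\psi$, the global maximizer is selection consistent if $1<(1-a)\psi<2$. It is not selection consistent if $(1-a)\psi<1$ or $(1-a)\psi\geq2$.

\section{Conclusion}
\label{S:discuss}

The guarantees of \citet{ym} do not extend to their algorithm when $a<1$. In the Gaussian example, correct selection and even the minimax estimation rate can survive, but for a reason unrelated to posterior approximation: the irrelevant variables absorb the noise. Corollary~\ref{cor:tradeoff} gives the least in-sample loss at which correct selection can be obtained. Restoring the discarded multiplicity term roughly replaces $a$ by $a+1$, which removes the obstruction in Theorem~\ref{thm:general}. We have not proved general guarantees for that modification.

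The sharp results have limits. They assume fixed sparsity and a fixed lasso constant, and they ignore early stopping. For bounded $\Lambda_n$, we do not identify which fixed point coordinate ascent reaches. Also, $p^{-0.05}$ decays very slowly, so the limits should not be read as numerical predictions for the simulations of Yang and Martin. Growing sparsity and correlated designs are natural next cases.

\appendix

\section{Derivation of the fixed-point equations}
\label{A:reduction}

Put $U=n^{-1/2}X$, with unit columns $u_j$. Let $b^\star$, $\tilde b$ and $m$ be $n^{1/2}$ times $\beta^\star$, $\tilde\beta$ and $\hat\beta$. From here on, $\mu_j$ is also multiplied by $n^{1/2}$. Set
\[ r=y-Um,\qquad z_j=u_j^\top r,\qquad w_j=z_j+m_j,\qquad K=\varsigma^2(1+\rho)/\alpha. \]
Then $-\varsigma^2L/\alpha=\frac12\|r\|^2+\sum_jQ_j$, where
\[ Q_j=\tfrac12\phi_j(1-\phi_j)\mu_j^2+\tfrac\rho2\phi_j(\mu_j-\tilde b_j)^2+\tfrac{\varsigma^2}{\alpha}\kl(\phi_j,\phi_0)\ge0. \]
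Given the other coordinates, $w_j$ is fixed. The only stationary point in $(\mu_j,\phi_j)$ is the optimum \eqref{eq:update}, which is a function of $w_j$. Write $F_j(w_j)$ for the resulting value of $m_j$. Differentiation gives
\begin{equation}
\label{eq:Fprime}
F_j'=\frac{\phi_j}{1+\rho}+\frac{\alpha}{\varsigma^2}\phi_j(1-\phi_j)\mu_j^2>0,
\end{equation}
and $F_j$ is a bijection of $\RR$.

Let $P_j(m_j)$ be the minimum of $Q_j$ subject to $\phi_j\mu_j=m_j$. It is attained at the pair $(\mu_j,\phi_j)$ belonging to $F_j^{-1}(m_j)$, and we always associate this pair with $m_j$. Since $F_j(w)$ minimizes $\frac12x^2-wx+P_j(x)$,
\begin{equation}
\label{eq:Pprime}
P_j'(m_j)=F_j^{-1}(m_j)-m_j=\rho(m_j-\tilde b_j)+(1+\rho)(1-\phi_j)\mu_j.
\end{equation}
Fixed points and local maximizers of $L$ therefore correspond to stationary points and local minimizers of the smooth, coercive function
\[ J(m)=\tfrac12\|y-Um\|^2+\textstyle\sum_jP_j(m_j). \]
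At a stationary point, $z_j=P_j'(m_j)$, and the Hessian is $U^\top U-I+\operatorname{diag}\{1/F_j'(w_j)\}$. The stationarity equations can also be written as
\begin{equation}
\label{eq:linear}
m_j=d_j(z_j+\rho\tilde b_j),\qquad d_j=\frac{\phi_j}{1+\rho-\phi_j}\in[0,1/\rho].
\end{equation}

For $j\notin\tilde S$, the functions $F_j$ and $P_j$ do not depend on $j$, and we call them $f$ and $P$. Here
\[ f(w)=\frac{w\,\phi(w)}{1+\rho},\qquad \logit\phi(w)=-\lambda+\frac{w^2}{2K}. \]
Hence $\phi\ge\phi_0$, $f'\ge d$ and $P(x)\le x^2/(2d)$. Moreover, $P'(x)$ has the sign of $x$, and $|P'(x)|\ge\rho|x|$. If $\lambda>0$, such a variable is selected at a fixed point exactly when $|w_j|>t:=(2K\lambda)^{1/2}$.

\section{Background theory}
\label{A:background}

Assume Condition~G. Write $S=S^\star$, $\ell=\log p$, $\zeta_j=u_j^\top\epsilon$ and $G_W=U_W^\top U_W$. The letter $C$ denotes constants that may change from line to line.

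If $Z$ is an $n\times k$ standard Gaussian matrix with $k\le n$, then its singular values lie within $k^{1/2}+x$ of $n^{1/2}$, except with probability $2e^{-x^2/2}$ \citep[Theorem~II.13]{ds}. Before rescaling, all the columns of $X$ have norm $n^{1/2}+O(\ell^{1/2})$. A union bound gives
\begin{equation}
\label{eq:rip}
\|G_W-I\|\le C(|W|\ell/n)^{1/2}\quad\text{for all }|W|\le n/\ell,\qquad U_NU_N^\top=(p/n)\{I+o(1)\}.
\end{equation}
Apply the first bound to subsets of at most $n/\ell$ indices. It shows that, for any $x\in\RR^n$ and fixed $\delta>0$,
\begin{equation}
\label{eq:count}
\|x\|=o(n^{1/2})\quad\Longrightarrow\quad\#\{j:|u_j^\top x|>\delta\ell^{1/2}\}=o(n/\ell).
\end{equation}
Given $\epsilon$, the $\zeta_j$ are independent, their even moments are at most those of $\nm(0,\|\epsilon\|^2/n)$, and they have Gaussian tail exponents on the scale $\ell^{1/2}$. So $\max_{j\in S}|\zeta_j|=o(\ell^{1/2})$ and, for fixed $x\in(0,1)$,
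\begin{equation}
\label{eq:tails}
\max_j|\zeta_j|\le\{1+o(1)\}(2\ell)^{1/2},\qquad \#\{j\in N:|\zeta_j|>x(2\ell)^{1/2}\}=p^{1-x^2+o(1)}.
\end{equation}

Consider the vector supported on $S$ with
\begin{equation}
\label{eq:lasso}
\tilde b_S=b_S^\star+G_S^{-1}\{\zeta_S-A(2\ell)^{1/2}\sgn(b_S^\star)\}=b_S^\star-A(2\ell)^{1/2}\sgn(b^\star_S)+o(\ell^{1/2}).
\end{equation}
It has the signs of $b^\star$. Its residual has norm $\{1+o(1)\}n^{1/2}$ and is independent of $U_N$. Since $A>1$, it satisfies the lasso's optimality conditions, strictly on $N$, so it is the lasso estimate. We may therefore condition on $(U_S,\epsilon)$ and treat $\tilde b,\rho,\lambda,K,d$ as non-random. They satisfy
\[ \rho\to\gamma/\alpha,\qquad K\to\kappa,\qquad t^2\sim2a\kappa\ell,\qquad pd/n\sim\Lambda_n. \]
If $j\in S$ and $m_j/\tilde b_j\ge3/4$, then $\mu_j/\tilde b_j\ge3/4$. As $\rho\le1$, we get $(1+\rho)\mu_j^2-\rho\tilde b_j^2\ge2\mu_j^2/9\gtrsim n$. Thus, for $j\in S$,
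\begin{equation}
\label{eq:on}
m_j/\tilde b_j\ge3/4\quad\Longrightarrow\quad(1-\phi_j)\mu_j=o(1)\ \text{ and }\ P_j'(m_j)=\rho(m_j-\tilde b_j)+o(1).
\end{equation}

Fix $\delta\in(0,1)$ and put $t_1=(1-\delta)t$. On $[-t_1,t_1]$, the functions $\phi$, $f$ and $f'$ are bounded by a negative power of $p$. So $w\mapsto w-f(w)$ is increasing there. Define $\eta$ by $\eta\{w-f(w)\}=f(w)$ for $|w|\le t_1$, and extend it by the constants $\pm f(t_1)$. Then $\eta$ is odd and non-decreasing, and both $\sup|\eta|$ and $\sup\eta'$ are $o(1)$. Since $wf(w)=o(1)$ on $[-t_1,t_1]$,
\begin{equation}
\label{eq:eta}
\eta(z)=\{1+o(1)\}\,d\,z\,e^{z^2/2K}\ \text{ for }|z|\le t_1-f(t_1),\qquad |\eta(z)|\le|z|\min(1,2de^{z^2/2K})\ \text{ for all }z.
\end{equation}

For $W\supseteq S$, let $R_W(v)$ be the solution $r$ of
\[ r+\textstyle\sum_{j\notin W}u_j\eta(u_j^\top r)=v. \]
The left-hand side is the gradient of a $1$-strongly convex function. So $R_W$ is well defined and $1$-Lipschitz, with $R_W(0)=0$. For $v\neq0$, write
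\begin{equation}
\label{eq:split}
R_W(v)=\theta v+v_\perp,\qquad v_\perp^\top v=0.
\end{equation}
Then $0\le\theta\le1$. The first lemma says that $v_\perp$ is nearly orthogonal to the columns that were left out.

\begin{lem}
\label{lem:cavity}
Let $V_W$ be the span of $\epsilon$ and the columns of $U_W$. Simultaneously for all $W\supseteq S$ with $|W|\le n/\ell$, and all $v\in V_W$ with $0<\|v\|\le n$,
\[ \|U_W^\top v_\perp\|\le C\{\|v_\perp\|(|W|\ell/n)^{1/2}+n^{-1}\}. \]
\end{lem}

\begin{proof}
Fix $W$, condition on $U_W$, and fix $v$. Apply a rotation that fixes $v$ to the remaining columns. This preserves their law and rotates $v_\perp$. So, given its length, $v_\perp$ is uniform on a sphere in the orthogonal complement of $v$. Its projection on $V_W$ lies in a subspace of dimension at most $|W|$. By concentration on the sphere, this projection has norm at most $C\|v_\perp\|(|W|\ell/n)^{1/2}$, except with probability $e^{-C'|W|\ell}$. Here $C'$ can be made arbitrarily large by increasing $C$.

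The map $v\mapsto v_\perp$ is $2$-Lipschitz, because $R_W$ is $1$-Lipschitz and $\|R_W(v)\|\le\|v\|$. The set of admissible $v$ has an $n^{-1}$-net with at most $(3n^2)^{|W|+1}$ points. Take a union bound over the net and over $W$, and use \eqref{eq:rip} to bound $\|U_W\|$.
\end{proof}

The second lemma records what local maximality adds to stationarity.

\begin{lem}
\label{lem:stable}
At every local maximizer, $F_j'(w_j)\le1+2/\Lambda_n$ for all $j$. Moreover, fewer than $k=\lceil n\ell^{-3/2}\rceil$ indices $j\in N$ have $f'(w_j)\ge\ell^{7/8}$.
\end{lem}

\begin{proof}
Let $N'=N\setminus\{j\}$. The Hessian of $J$ is positive semi-definite, and $P''\le1/d$. Hence
\begin{align*}
0&\le\min_x\{\|u_j+U_{N'}x\|^2+\|x\|^2/d\}-1+1/F_j'(w_j)\\
&=u_j^\top(I+dU_{N'}U_{N'}^\top)^{-1}u_j-1+1/F_j'(w_j).
\end{align*}
By \eqref{eq:rip}, $dU_{N'}U_{N'}^\top\succeq(\Lambda_n/2)I$, which gives the first claim.

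If the second claim failed, some $W$ of size $k$ would have $\lambda_{\min}(G_W)\ge1-\ell^{-7/8}$. To rule this out, let $Z$ be an $n\times k$ standard Gaussian matrix. Put $\Phi(Z)=\sum_i(1-\sigma_i)_+$, where the $\sigma_i$ are the singular values of $n^{-1/2}Z$. As $k\to\infty$ and $k/n\to0$, the spectral distribution of $(4nk)^{-1/2}(Z^\top Z-nI)$ tends to the semicircle law on $[-1,1]$ \citep{by}. So $\E\Phi\gtrsim k(k/n)^{1/2}$. The vector of singular values is $1$-Lipschitz in Frobenius norm, so $\Phi$ is $(k/n)^{1/2}$-Lipschitz. Gaussian concentration gives $\Phi\ge\frac12\E\Phi$ except with probability $e^{-k^2/C}$, and this survives a union bound over $p^k$ sets. Rescaling the columns changes the smallest singular value by $O\{(\ell/n)^{1/2}\}$. Thus $\lambda_{\min}(G_W)\le1-\ell^{-3/4}/C$ for all $W$ of size $k$, a contradiction.
\end{proof}

\section{Proofs from Section~\ref{S:general}}

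\begin{proof}[Proof of Theorem~\ref{thm:general}]
After one sweep, $\phi_j\ge\phi_0$ for all $j\notin\tilde S$. Averaging preserves this, since $\phi_0$ does not depend on $\varsigma$. The bound on $|S_\beta|$ is then Chernoff's inequality.

Given $S_\beta$, the vector $X(\beta-\beta^\star)$ is Gaussian, and its covariance has trace at least $\varsigma^2|S_\beta|/(\alpha+\gamma)$. The same is true of $n^{1/2}(\beta-\beta^\star)$. If $Y$ is Gaussian and its covariance has trace one, then $\E e^{-h\|Y\|^2}\le(1+2h)^{-1/2}$ for $h>0$. Markov's inequality with $h=1/(2\delta)$ shows that $\|Y\|^2\le\delta$ has probability at most $(e\delta)^{1/2}$. This proves Part~1.

For Part~2, let $D=\operatorname{diag}(d_j)$. By \eqref{eq:linear},
\[ (I+UDU^\top)r=y-\rho UD\tilde b. \]
We have $\rho d_j\le1$ for all $j$, and $d_j\ge d$ for $j\notin\tilde S$. This gives the bound on $\|r\|$. A selected $j\notin\tilde S$ would have $\|r\|\ge|z_j|\ge\rho|w_j|/(1+\rho)>\rho t/(1+\rho)$, which gives the last claim.
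\end{proof}

\section{Proofs from Section~\ref{S:gauss}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\Pi_B$ be the projection on the span of $X_B$. Then $\pi^n(B)$ is proportional to the prior mass of $B$ times $\{\gamma/(\alpha+\gamma)\}^{|B|/2}\exp(\frac\alpha2\|\Pi_By\|^2)$. Also,
\[ \|\Pi_By\|^2-\|\Pi_Sy\|^2=\|(\Pi_{B\cup S}-\Pi_S)\epsilon\|^2-\|(\Pi_{B\cup S}-\Pi_B)y\|^2. \]
Let $k=|B\setminus S|$. Apply H\"older's inequality with an exponent in $(1,1/\alpha)$, and use the chi-square moment generating function. This gives
\[ \E\Bigl\{\frac{\pi^n(B)}{\pi^n(S)}\Bigm| X\Bigr\}\le\frac{\binom ps}{\binom p{|B|}}\,C^{k+1}p^{-a(|B|-s)}\exp\{-\|(I-\Pi_B)X\beta^\star\|^2/C\}. \]
The proper supersets of $S$ contribute at most $C\sum_{k\ge1}\binom{s+k}s(Cp^{-a})^k=o(1)$. The sets $B\not\supseteq S$ with a given $k$ contribute at most $Cp^{2s}(Cp^{-a})^k$ times the largest exponential factor. For $k\le3s/a$ that factor is at most $e^{-n/C}$, by \eqref{eq:rip}. The terms with larger $k$ sum to $o(1)$. Thus $\pi^n(S)\to1$.

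Now take $q$ supported on $S$, with the mean of $\pi^n(\cdot\mid S)$ and the diagonal of its precision matrix. Then $\mathrm{KL}(q,\pi^n)=-\log\pi^n(S)-\frac12\log\det G_S\to0$.
\end{proof}

\subsection*{A reference solution and a comparison lemma}

Assume \eqref{eq:regime}. Fix $\kappa_0\in(1,\min(\kappa,2))$, and take $\delta<1/3$ so small that $(1-3\delta)^2\kappa>\kappa_0$. If $\Lambda<\infty$, then
\begin{equation}
\label{eq:room}
p^{1-a\kappa_0}=O(np^{-c_0}),\qquad c_0=a(\kappa_0-1)>0,
\end{equation}
and $c_0$ does not depend on $\delta$.

Expectations below are conditional on $(U_S,\epsilon)$. By symmetry, $\E\sum_{j\in N}u_j\eta(x\zeta_j)=H_n(x)\epsilon$, where
\[ H_n(x)=(p-s)\|\epsilon\|^{-2}\,\E\{\zeta_j\eta(x\zeta_j)\},\qquad j\in N. \]
This function is continuous and non-decreasing. Since $\kappa>1$, \eqref{eq:eta} and uniform integrability give $H_n(x)/\Lambda_n\to x(1-x^2/\kappa)^{-3/2}$ for $x\in[0,1]$. So the root $\nu_n$ of $x+H_n(x)=1$ tends to $\nu$. Define
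\[ r^\circ=\nu_n\epsilon,\qquad z_j^\circ=\nu_n\zeta_j,\qquad m_S^\circ=\tilde b_S,\qquad m_j^\circ=\eta(z_j^\circ)\ \ (j\in N), \]
and
\[ \xi=r^\circ-y+Um^\circ,\qquad E_n=\|\xi\|^2+\|m_N^\circ\|^2+\ell. \]

The vector $\xi$ is the sum of $U_S(\tilde b_S-b_S^\star)$ and the centered version of $\sum_{j\in N}u_jm_j^\circ$. Hence $\E E_n\le C(\E\|m_N^\circ\|^2+\ell)$. We bound this in two ways. First, $\E\|m_N^\circ\|^2\le(\sup\eta')\,\nu_n(1-\nu_n)\|\epsilon\|^2$. Second, \eqref{eq:eta} gives $\eta(z)^2\le z^2(2de^{z^2/2K})^{\kappa'}$, which has expectation $O(d^{\kappa'})$ at $z=z_j^\circ$ for each $0<\kappa'<\min(\kappa,2)$. Therefore
\begin{equation}
\label{eq:En}
E_n=o(n)\qquad\text{and}\qquad E_n\le p^{1-a\min(\kappa,2)+o(1)}.
\end{equation}
Let $N(x)=\{j\in N:|z_j^\circ|>xt\}$. By \eqref{eq:tails} and \eqref{eq:room}, $|N(1-3\delta)|=o(n/\ell)$. When $\Lambda=\infty$ this set is empty, because $\nu_n\to0$.

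We need to treat constrained as well as unconstrained minimizers of $J$. For $m\in\RR^p$, let $T=\{j\in N:|m_j|>f(t_1)\}$. Call $m$ \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] For $j\in S$, $z_j=P_j'(m_j)+h(m_j-\tilde b_j)$ with $h\ge0$, and $(1-\phi_j)\mu_j=o(n^{1/2})$.
\item[(T2)] For $j\in N\setminus T$, $m_j=\eta(z_j)$.
\item[(T3)] For $j\in T$, $z_j/P'(m_j)\ge1$.
\item[(T4)] At most $o(n/\ell)$ indices $j\in N$ have $|m_j|>\delta t$.
\end{enumerate}
By (T3), for $j\in T$ the numbers $z_j$ and $m_j$ have the same sign, $|z_j|\ge\rho|m_j|$, and $|w_j|>t_1$.

\begin{lem}
\label{lem:tame}
Every tame $m$ has the following properties.
\begin{enumerate}
\item $\|r-r^\circ\|+\|m_S-\tilde b_S\|=o(n^{1/2})$ and $|T|=o(n/\ell)$.
\item Let $W\supseteq S\cup T$ with $|W|=o(n/\ell)$, and put $\Delta=(m-b^\star)_W$. Then $\|\Delta\|^2\le C|W|\ell$ and $\|m-b^\star\|^2\le C(|W|\ell+E_n)$. Moreover, for some $\theta=\nu+o(1)$ in $[0,1]$, the vector $e=z_W+\theta\Delta-\theta\zeta_W$ satisfies
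\begin{equation}
\label{eq:cavity}
\|e\|^2\le C|W|\ell\,\frac{|W|\ell+E_n}{n}=o(|W|\ell).
\end{equation}
\item If $\Lambda<\infty$, then $|T|\le p^{1-(1-2\delta)^2a\kappa+o(1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $r-r^\circ=-U(m-m^\circ)-\xi$, we have
\begin{equation}
\label{eq:energy}
\|r-r^\circ\|^2+\textstyle\sum_j(z_j-z_j^\circ)(m_j-m_j^\circ)=-\xi^\top(r-r^\circ).
\end{equation}
By (T1) and \eqref{eq:Pprime}, each term with $j\in S$ is at least $\frac\rho2(m_j-\tilde b_j)^2-o(n)$. By (T2), the terms with $j\in N\setminus T$ are non-negative.

For $j\in T$ we have $|m_j|>|m_j^\circ|$, so $m_j-m_j^\circ$ has the sign of $z_j$. The term can thus be negative only if $|z_j|<|z_j^\circ|$. In that case it is at least $-C\ell$, because $|m_j|\le|z_j|/\rho$. In that case also $|z_j^\circ|+|m_j|>t_1$, so $j\in N(1-2\delta)$ or $|m_j|>\delta t$. There are $o(n/\ell)$ such indices. The first claim of Part~1 now follows from \eqref{eq:energy} and \eqref{eq:En}. For the second, every $j\in T$ satisfies $j\in N(1-3\delta)$, or $|m_j|>\delta t$, or $|z_j-z_j^\circ|>\delta t$. Apply \eqref{eq:count}.

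For Part~2, note that $\|z_W\|=o(n^{1/2})$ by Part~1, \eqref{eq:rip} and \eqref{eq:tails}. Hence $\|\Delta\|=o(n^{1/2})$. Put
\[ v=\epsilon-U_W\Delta,\qquad v^\circ=y-U_Wm_W^\circ+\xi. \]
Then $r=R_W(v)$ and $r^\circ=R_W(v^\circ)$. In the decomposition \eqref{eq:split} of $r$, Part~1 gives $\theta=\nu+o(1)$. Also,
\begin{equation}
\label{eq:vv}
\|v_\perp\|\le\|r-\nu_nv\|\le\|v-v^\circ\|+\|v-\epsilon\|\le\|\xi\|+C\{\|\Delta\|+(|W|\ell)^{1/2}\}.
\end{equation}
Multiplying \eqref{eq:split} by $U_W^\top$ gives $e=-\theta(G_W-I)\Delta+U_W^\top v_\perp$. Lemma~\ref{lem:cavity} and \eqref{eq:rip} therefore yield
\begin{equation}
\label{eq:epre}
\|e\|\le C(|W|\ell/n)^{1/2}\{\|\Delta\|+(|W|\ell)^{1/2}+\|\xi\|\}.
\end{equation}

On the other hand, $|z_j+\theta\Delta_j|\ge\rho|\Delta_j|-C\ell^{1/2}$ for each $j\in W$. For $j\in T$ this follows from (T3). For $j\in S$ it follows from (T1), \eqref{eq:lasso} and \eqref{eq:on}. For the remaining $j$ it holds because $|\Delta_j|\le1$. Thus $\rho\|\Delta\|\le\|e\|+C(|W|\ell)^{1/2}$. Together with \eqref{eq:epre}, this gives $\|\Delta\|^2\le C|W|\ell$, and then \eqref{eq:cavity}.

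Outside $W$, since $0\le\eta'\le1$,
\[ \sum_{j\notin W}(m_j-m_j^\circ)^2\le\sum_{j\notin W}(z_j-z_j^\circ)(m_j-m_j^\circ)\le(r-r^\circ)^\top(v-v^\circ)\le\|v-v^\circ\|^2. \]
The bound on $\|m-b^\star\|$ follows from \eqref{eq:vv}.

For Part~3, take $W=S\cup T$ and note that $\nu>0$. If $j\in T$ and $|\zeta_j|\le(1-2\delta)t$, then $|e_j|\ge\theta(|w_j|-|\zeta_j|)\ge\theta\delta t$. By \eqref{eq:cavity}, there are $o(|T|+s)$ such indices. The others are counted by \eqref{eq:tails}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
We first check that every $m\in\M_n$ is tame. Stationarity gives (T2), (T3), and the equation in (T1) with $h=0$. For $j\in S$ we have $\phi_j>\frac12$. So \eqref{eq:Fprime} and Lemma~\ref{lem:stable} give $(1-\phi_j)\mu_j^2\le C(1+1/\Lambda_n)=o(n)$, which completes (T1). For $j\in N\setminus\hat S$, \eqref{eq:Fprime} gives
\begin{equation}
\label{eq:unselected}
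m_j^2\le\phi_j\mu_j^2\le Cf'(w_j).
\end{equation}
By Lemma~\ref{lem:stable}, this is $O(\ell^{7/8})$ for all but $o(n/\ell)$ indices. Since $|\hat S|\le k_n$, (T4) holds.

Lemma~\ref{lem:tame} now gives $\|m-b^\star\|=o(n^{1/2})$ and $U(m-b^\star)=\epsilon-r=(1-\nu)\epsilon+o(n^{1/2})$. These are the two limits.

It remains to show that $\M_n$ is non-empty. For $\Lambda=\infty$ this follows from Part~2 of Theorem~\ref{thm:select}, whose proof does not use the present paragraph. For $\Lambda<\infty$, minimize $J$ subject to
\[ \chi(m):=\|m_S-\tilde b_S\|^2+\textstyle\sum_{j\in N}\{|m_j|-f(t_1)\}_+^2\le n/\ell. \]
The constraint is convex, differentiable and strictly feasible. So the minimizer satisfies $z_j=P_j'(m_j)+\frac h2\partial_j\chi(m)$ for some $h\ge0$. This equation, the constraint and \eqref{eq:on} show that $m$ is tame. By Lemma~\ref{lem:tame} and \eqref{eq:room},
\[ \chi(m)\le C(|T|+s)\ell=O(np^{-c_0}). \]
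The constraint is therefore slack, and $m$ is a local minimizer of $J$. It has $S\subseteq\hat S\subseteq S\cup T$, so it belongs to $\M_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
In Part~1 we have $\nu^2>a\kappa$. A local maximizer with $|\hat S|>k_n$ satisfies the bound by \eqref{eq:room}, so take $m\in\M_n$. Let $B=\hat S\setminus S$ and $W=S\cup T\cup N(1+\delta)$. For small $\delta$, \eqref{eq:tails} gives
\begin{equation}
\label{eq:Nx}
|N(x)|=p^{1-x^2a\kappa/\nu^2+o(1)},\qquad x\in\{1-2\delta,\,1+\delta\}.
\end{equation}
By Lemma~\ref{lem:tame}, \eqref{eq:room} and \eqref{eq:En}, we have $|W|\ell+E_n=O(np^{-c_0})$. So \eqref{eq:cavity} shows that the set
\[ W_0=\{j\in W:|e_j|\ge\delta t/2\} \]
has size at most $C_\delta p^{-c_0}|W|$.

For $j\in W\setminus(S\cup B)$, we have $|w_j|\le t$ and $(1-\theta)m_j=o(t)$. Indeed, if $\Lambda=0$, then $\theta\to1$ and $|m_j|\le t$. If $\Lambda>0$, then $m_j=O(1)$ by \eqref{eq:unselected} and Lemma~\ref{lem:stable}. For these indices, therefore,
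\[ e_j=w_j-z_j^\circ+o(t). \]
It follows that
\[ N(1+\delta)\setminus B\subseteq W_0\qquad\text{and}\qquad T\setminus\{B\cup N(1-2\delta)\}\subseteq W_0. \]
The second inclusion gives $|W|\le2\{s+|B|+|N(1-2\delta)|\}$. If $|B|<\frac12|N(1+\delta)|$, the first inclusion then gives
\[ |N(1+\delta)|\le C_\delta p^{-c_0}|N(1-2\delta)|. \]
For small $\delta$ this contradicts \eqref{eq:Nx}. So $|B|\ge\frac12|N(1+\delta)|$, and letting $\delta\to0$ proves Part~1.

In Part~2 we have $\nu^2<a\kappa$. Choose $\delta$ so that $\nu<(1-\delta)(a\kappa)^{1/2}$. Minimize $J$ subject to $\|m_S-\tilde b_S\|^2\le n/\ell$ and $|m_j|\le f(t_1)$ for $j\in N$. The first-order conditions give (T1) and $m_j=\eta(z_j)$ for all $j\in N$. So the minimizer is tame, with $T$ empty. Apply Lemma~\ref{lem:tame} to each $W=S\cup\{j\}$. Uniformly in $j\in N$,
\[ |z_j|\le\nu|\zeta_j|+o(\ell^{1/2})<t_1-f(t_1), \]
so $|m_j|<f(t_1)$. The lemma also gives $\|m_S-\tilde b_S\|^2=O(\ell)$. All the constraints are slack, so $m$ is a local minimizer of $J$, and $\hat S=S$.

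Finally, \eqref{eq:cavity} with $W=S$ and \eqref{eq:on} give
\[ \rho(m_j-\tilde b_j)+\theta(m_j-b_j^\star)=o(\ell^{1/2}),\qquad j\in S. \]
Substituting \eqref{eq:lasso} yields the formula for the bias.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Pass to a subsequence along which $\Lambda_n$ converges in $[0,\infty]$. If $\Lambda<\Lambda^\star$, there is no such maximizer. Otherwise $\nu^2\le a\kappa$, and Theorem~\ref{thm:pred} gives the bound. For sharpness, use Part~2 of Theorem~\ref{thm:select} and let $\Lambda$ decrease to $\Lambda^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
The upper bounds follow from Parts~2 and~3 of Lemma~\ref{lem:tame} and from \eqref{eq:En}, on letting $\delta\to0$. The lower bound on $|\hat S\setminus S|$ is Theorem~\ref{thm:select} with $\nu=1$.

Each selected $j\in N$ has $|m_j|\ge t/4$, so $\|m_N\|^2\ge p^{1-a\kappa-o(1)}$. Also, $|m_j|\ge d|z_j|$ on $N$ by \eqref{eq:linear}, and $\|z_N\|^2\sim(p/n)\|r\|^2\sim p$. So $\|m_N\|^2\gtrsim p^{1-2a}$. This proves the lower bound on $\M_n$.

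A local maximizer with $\|m-b^\star\|^2\le p^{1-a\kappa_0}$ has $S\subseteq\hat S$ by \eqref{eq:on}. It has $|\hat S|\le k_n$ by \eqref{eq:room}, so it belongs to $\M_n$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Here $\kappa$ is arbitrary, and we take $\delta=\frac12$. At any fixed point, Theorem~\ref{thm:general} and \eqref{eq:rip} give $\|r\|\le Cn^{1/2}/\Lambda_n$. Since $U(m-b^\star)=\epsilon-r$, the prediction claim follows. By \eqref{eq:linear}, $\|m_S\|=O(n^{1/2})$. Each $j\in T$ has $|z_j|\ge\rho t_1/(1+\rho)$, so $|T|=o(n/\ell)$ by \eqref{eq:count}.

Fix $j\in N$. Let $W'=T\cup\{j\}$, $W=S\cup W'$ and $v=y-U_Wm_W$. Then $r=R_W(v)$. We have $\|v\|=O(n^{1/2})$. Also $\|v\|\ge n^{1/2}/2$, because the projection of $\epsilon$ on the span of $U_W$ has squared norm $O(|W|\ell)$. In \eqref{eq:split}, therefore, $\theta\le C/\Lambda_n$ and $\|v_\perp\|\le Cn^{1/2}/\Lambda_n$. By \eqref{eq:rip} and \eqref{eq:tails},
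\[ \|U_{W'}^\top v\|\le\|\zeta_{W'}\|+\|U_{W'}^\top U_S\|\,\|m_S-b_S^\star\|+2\|m_{W'}\|\le C\{(|W|\ell)^{1/2}+\|z_{W'}\|\}. \]
Lemma~\ref{lem:cavity} now gives
\[ \|z_{W'}\|\le C\{(|W|\ell)^{1/2}/\Lambda_n+n^{-1}\}. \]
Hence $|T|=o(|T|+s+1)$, so $T$ is empty and $\hat S\subseteq S$. The same inequality then gives $\max_{j\in N}|z_j|=o(1)$. Consequently $d_j=d\{1+o(1)\}$ uniformly on $N$.

Now let $v=y-U_Sm_S$. From \eqref{eq:linear}, $(I+U_ND_NU_N^\top)r=v$ and $m_N=D_NU_N^\top r$. By \eqref{eq:rip},
\begin{equation}
\label{eq:interp}
r=\Lambda_n^{-1}\{v+o(\|v\|)\},\qquad m_N=(n/p)U_N^\top v+o\{(n/p)^{1/2}\|v\|\}.
\end{equation}
The minimum-norm solution $U_N^\top(U_NU_N^\top)^{-1}v$ has the same expansion, and its squared norm is $\{1+o(1)\}(n/p)\|v\|^2$. This proves Part~1.

For Part~2, \eqref{eq:on} gives $\hat S=S$ and $z_S=\rho(m_S-\tilde b_S)+o(1)$. Lemma~\ref{lem:cavity} with $W=S$ gives
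\[ \|z_S\|\le C\Lambda_n^{-1}(\ell^{1/2}+\|m_S-\tilde b_S\|)+Cn^{-1}. \]
So $\|m_S-\tilde b_S\|=o(1)$ and $\|v\|^2\sim n$. The formula for the error follows from \eqref{eq:lasso} and \eqref{eq:interp}.

For Part~3, note that $J$ is strictly convex in each coordinate and that each update minimizes it in one coordinate. So $J\le J(\tilde b)\le\{\frac12+o(1)\}n$ along the polygonal path through the iterates. At a point with $m_j=\frac34\tilde b_j$ for some $j\in S$, \eqref{eq:on} gives
\[ J\ge\tfrac\rho2\phi_j(\mu_j-\tilde b_j)^2=\{1+o(1)\}\,\frac{n\gamma\beta_j^{\star2}}{32\alpha}>J(\tilde b). \]
The path therefore stays where $m_j/\tilde b_j>\frac34$ for all $j\in S$. A sweep is a continuous map that strictly decreases $J$ except at fixed points, so every limit point is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
For $B\subseteq S$, take $(\mu_j,\phi_j)=(\tilde b_j,1)$ on $B$ and $\phi_j=0$ on $S\setminus B$. Let $m_N$ be the minimum-norm interpolant of what remains of $y$. Since $P(x)\le x^2/(2d)$,
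\begin{equation}
\label{eq:value}
\min J\le\{1+o(1)\}\Bigl\{\frac n{2\Lambda_n}\Bigl(1+\sum_{j\in S\setminus B}\beta_j^{\star2}\Bigr)+\frac{\varsigma^2a\ell}{\alpha}|B|\Bigr\}+o(1).
\end{equation}
If $\omega=\infty$, taking $B$ empty gives $\min J=o(\ell)$. Any selected variable has $Q_j\gtrsim\ell$, so $\hat S$ is empty.

Suppose that $\omega<\infty$, and let $m$ be a global minimizer. By Theorem~\ref{thm:above}, $\hat S\subseteq S$. By \eqref{eq:value}, $Q_j=o(n)$ for each $j\in S$. Thus $\phi_j(\mu_j-\tilde b_j)^2=o(n)$ and $\phi_j(1-\phi_j)\tilde b_j^2=o(n)$. It follows that $\phi_j=1(j\in\hat S)+o(1)$ and $m_j=\phi_jb_j^\star+o(n^{1/2})$. So $v=y-U_Sm_S$ satisfies
\[ \|v\|^2=n\Bigl\{1+\sum_{j\in S\setminus\hat S}\beta_j^{\star2}+o(1)\Bigr\}. \]
The previous proof showed that $\max_{j\in N}|z_j|=o(1)$. Hence $P(m_j)=\{1+o(1)\}z_jm_j/2$ on $N$. By \eqref{eq:interp},
\[ \tfrac12\|r\|^2+\sum_{j\in N}P(m_j)=\{1+o(1)\}\,\frac{r^\top v}2=\{1+o(1)\}\,\frac{\|v\|^2}{2\Lambda_n}. \]
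For $j\in\hat S$, we have $\kl(\phi_j,\phi_0)\ge\{a-o(1)\}\ell$. Comparing with \eqref{eq:value}, we see that $\hat S$ minimizes $\sum_{j\in S\setminus B}\beta_j^{\star2}+\omega|B|$ over $B\subseteq S$, up to $o(1)$. The unique minimizer is $\{j:\beta_j^{\star2}>\omega\}$.
\end{proof}

\end{document}
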